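\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\def\E{\mathbb{E}}
\def\tr{\operatorname{tr}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\bf A Short Proof of the Error Bound for the Ratio of $G$-Wishart Normalizing Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian structure learning in Gaussian graphical models requires the ratio of the $G$-Wishart normalizing constants of two graphs that differ by one edge. Mohammadi, Massam and Letac approximate this ratio by a quotient of gamma functions. Their main theorem bounds the relative error when the paths between the endpoints of the edge are disjoint. We give a short, self-contained proof of this theorem for every shape parameter $\delta>2$, with a slightly better bound. A suitable numbering of the nodes lets us integrate out the last column of the Cholesky factor. The relative error then becomes the mean of a concave function of a sum of squares, with one square for each path of length greater than two. Subadditivity separates the paths, and two elementary inequalities bound the contribution of each. The same identity makes the authors' normal approximation for general graphs exact.
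\end{abstract}

\section{Introduction}

A Gaussian graphical model (GGM) records conditional independences as zeros of a precision matrix. In Bayesian structure learning this matrix is usually given the conjugate $G$-Wishart prior \citep{roverato}, and the graph space is explored by adding or deleting one edge at a time. Each move involves a ratio of prior normalizing constants, which is expensive to compute when the graphs are not decomposable.

\citet{mml}, hereafter MML, replace this ratio by a closed-form expression that depends on the graph only through the number of common neighbours of the endpoints of the edge. Their Theorem~1 bounds the relative error when the paths between these endpoints are disjoint. The only proof we know is theirs. It writes the error as a Fourier integral, compares two products of characteristic functions, and bounds a numerator and a denominator separately for each path. The denominator is handled through the law of an infinite random series, taken from \citet{cl}.

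Our aim is to prove the theorem without these tools. The argument below uses positive quantities only, and the denominator cancels without being estimated. Nothing is lost in accuracy. For the four-cycle with $\delta=3$, the true relative error is $0.039$, our bound is $0.064$, and the bound of MML is $0.072$.

Section~\ref{sec:ggm} fixes the notation and reviews earlier work. Section~\ref{sec:ratio} gives an exact expression for the relative error. Sections~\ref{sec:disjoint} and~\ref{sec:general} apply it to disjoint paths and to arbitrary graphs. All proofs are in the supplementary sections at the end.

Theorem~\ref{th:disjoint} is the main result. It contains Theorem~1 of MML with its stated constant, which the original computation misses by one factor (Remark~\ref{rem:compare}).

Theorem~\ref{th:general} is a by-product. It recovers the formula of their Theorem~2, shows that its normality assumption can be met exactly, and corrects the order of its remainder.

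\section{Bayesian structure learning in GGMs}
\label{sec:ggm}

Let $G=(V,E)$ be an undirected graph on $V=\{1,\dots,p\}$, with edges written $(i,j)$, $i<j$. Let $P_G$ be the cone of positive definite matrices $K$ whose off-diagonal entries vanish at the missing edges. We fix $\delta>2$ and, like MML, take the scale matrix to be the identity. The $G$-Wishart normalizing constant is then
\begin{equation}\label{eq:IG}
I_G=\int_{P_G}|K|^{(\delta-2)/2}e^{-\tr(K)/2}\,dK .
\end{equation}
A move from $G$ to the graph $G^{-e}$ without the edge $e$ requires $I_{G^{-e}}/I_G$.

\subsection{Existing methods for the normalizing constant}

\textbf{Exact formulas:} \citet{ulr} express $I_G$ explicitly for every graph, in a form that is generally hard to evaluate. \citet{wmk1} use Fourier analysis to write it as an integral involving a chordal completion of $G$, and evaluate it for several classes of graphs.

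\noindent\textbf{Monte Carlo approximation:} \citet{akm} write $I_G$ as an expectation over independent normal and chi-square variables. This is the starting point both for MML and for us.

\noindent\textbf{Closed-form approximation:} The formula of MML, recalled next, needs no sampling. \citet{wwa} use it to construct proposals for an exact sampler. \citet{wmk2} relate it to a conjecture of \citet{roverato}, which they disprove.

\subsection{The approximation under study}

For $a>0$ put
\begin{equation}\label{eq:r}
r(a)=\frac{\Gamma(\frac a2)}{\sqrt\pi\,\Gamma(\frac{a+1}2)}
=\frac1\pi\int_{-\infty}^{\infty}(1+t^2)^{-(a+1)/2}\,dt .
\end{equation}
This function is decreasing, and $\Gamma(x+1)=x\Gamma(x)$ gives
\begin{equation}\label{eq:rrec}
r(a)\,r(a+1)=\frac{2}{\pi a},\qquad r(a+2)=\frac{a}{a+1}\,r(a).
\end{equation}
If $Z\sim N(0,1)$ and $Q\sim\chi^2_a$ are independent, then $\E\sqrt Q=\sqrt{2/\pi}/r(a)$, and $Z/\sqrt Q$ has the rescaled Student density
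\[
f_a(t)=\frac{(1+t^2)^{-(a+1)/2}}{\pi\,r(a)} .
\]

Let $d$ be the number of common neighbours of the endpoints of $e$, and let $m=\delta+d$. The approximation of MML is $I_{G^{-e}}/I_G\approx r(m)/2$. We define $R$ by
\begin{equation}\label{eq:R}
\frac{I_{G^{-e}}}{I_G}=R\cdot\frac{r(m)}2
=R\cdot\frac1{2\sqrt\pi}\,\frac{\Gamma(\frac{\delta+d}2)}{\Gamma(\frac{\delta+d+1}2)} .
\end{equation}
Thus $R$ is the quantity that MML denote by $I_1/I_2$, and $1-R$ is their relative error.

\section{The ratio of normalizing constants}
\label{sec:ratio}

Write $K=\Psi^t\Psi$, where $\Psi=(\psi_{ij})$ is upper triangular with positive diagonal. The diagonal entries and the entries indexed by edges are called \emph{free}. At a missing edge $(i,j)$, the condition $K_{ij}=0$ determines the \emph{non-free} entry
\begin{equation}\label{eq:chol}
\psi_{ij}=-\frac1{\psi_{ii}}\sum_{l<i}\psi_{li}\psi_{lj}.
\end{equation}
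Let $D$ be the sum of the squares of the non-free entries, and let $\nu_i$ be the number of neighbours $j>i$ of node $i$.

\begin{proposition}[\citealp{akm}]\label{prop:akm}
Let the free entries be independent, with $\psi_{ii}^2\sim\chi^2_{\delta+\nu_i}$ and $\psi_{ij}\sim N(0,1)$ for $(i,j)\in E$. Then
\[
I_G=\E\big(e^{-D/2}\big)\prod_{i=1}^p\pi^{\nu_i/2}\,2^{\delta/2+\nu_i}\,\Gamma\Big(\frac{\delta+\nu_i}2\Big).
\]
\end{proposition}

This is a change of variables, which we repeat in Section~\ref{app:akm}. From now on $D$ always refers to the graph $G$, and we write
\[
\E_*(\,\cdot\,)=\E\big(e^{-D/2}\,\cdot\,\big)\big/\E\big(e^{-D/2}\big).
\]

\subsection{Reformulation of the ratio}

The integral \eqref{eq:IG} does not depend on the numbering of the nodes. We take $e=(q,p)$ with $q=p-1$ and number the other nodes in three consecutive groups:
\begin{enumerate}
\item the set $F$ of nodes not adjacent to $p$;
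\item the set $J$ of nodes adjacent to $p$ but not to $q$;
\item the set $C$ of the $d$ nodes adjacent to both.
\end{enumerate}
MML also place $C,q,p$ last. The additional requirement that $F$ precede $J$ makes every non-free entry of column $p$ vanish, so that this column is Gaussian and can be integrated out. The conditional normality of a column is familiar from $G$-Wishart sampling; see, for example, \citet{bhadra}.

\begin{lemma}\label{lem:exact}
Let $G$ be any graph numbered as above, and let $Y\sim\chi^2_m$ be independent of $\Psi$. Put
\[
v=\sum_{j\in J}\psi_{jq}^2,\qquad \phi(s)=1-(1+s)^{-1/2}\quad(s\ge0).
\]
Then
\begin{equation}\label{eq:exact}
1-R=\E_*\,\phi(v/Y).
\end{equation}
In particular, $R\le1$.
\end{lemma}

See Section~\ref{app:exact} for the proof.

\section{The ratio for disjoint paths}
\label{sec:disjoint}

Let $\Lambda$ be the set of paths from $q$ to $p$ in $G^{-e}$, and let $\ell_\lambda$ be the number of interior nodes of $\lambda\in\Lambda$. The paths are \emph{disjoint} if no two share an interior node. Exactly $d$ paths have $\ell_\lambda=1$. We denote the set of the others by $\Lambda'$.

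Nodes that lie on none of the paths do not affect $R$ (Step~1 of Section~\ref{app:main}), so we first describe $D$ and $v$ without them. The variables in the next lemma are those used by MML.

\begin{lemma}\label{lem:path}
Suppose that $G$ is the union of $e$ and disjoint paths from $q$ to $p$. Number $F$ so that the interior nodes of each path increase from $q$ towards $p$. Then
\[
D=\sum_{\lambda\in\Lambda'}Z_\lambda^2S_\lambda,\qquad
v=\sum_{\lambda\in\Lambda'}Z_\lambda^2M_\lambda^2,
\]
where, omitting the index $\lambda$,
\[
S=\sum_{k=1}^{\ell-1}(X_1\cdots X_k)^2,\qquad M=|X_1\cdots X_{\ell-1}|.
\]
Under $\E$, the variables $Z$ and $X_k$ of all the paths are mutually independent, $Z\sim N(0,1)$, and $X_k$ has density $f_{\delta+1}$.
\end{lemma}

The lemma is read off from \eqref{eq:chol} in Section~\ref{app:path}.

\begin{example}\label{ex:cycle}
Let $G$ be the four-cycle formed by $e=(3,4)$ and the path $3,1,2,4$. Then $F=\{1\}$, $J=\{2\}$ and
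\[
\Psi=\begin{bmatrix}
\psi_{11}&\psi_{12}&Z&0\\
&\psi_{22}&ZX_1&\psi_{24}\\
&&\psi_{33}&\psi_{34}\\
&&&\psi_{44}
\end{bmatrix},\qquad X_1=-\frac{\psi_{12}}{\psi_{22}},\qquad D=v=Z^2X_1^2 .
\]
\end{example}

\begin{theorem}\label{th:disjoint}
Let $\delta>2$, and let $G$ be any graph in which the paths between the endpoints of $e$ are disjoint. Then
\begin{equation}\label{eq:new}
0\le1-R\le\frac{\pi}{2\sqrt{11}}\;r(m-1)\,r(m+1)\sum_{\lambda\in\Lambda'}r(\delta)^{\ell_\lambda-1}.
\end{equation}
Consequently $B\le R\le1$, where $B$ is the bound of MML,
\begin{equation}\label{eq:B}
B=1-\frac{\delta^2}{\pi(\delta+2)}\left(\frac{\Gamma(\frac\delta2)}{\Gamma(\frac{\delta+1}2)}\right)^{2}r(\delta+d-1)\sum_{\lambda\in\Lambda}r(\delta)^{\ell_\lambda}.
\end{equation}
\end{theorem}

\noindent\textbf{Proof.} The full proof is in Section~\ref{app:main}. Since $\phi$ is subadditive, \eqref{eq:exact} is at most a sum over the paths. An algebraic inequality bounds each term by a multiple of $\E_*M$. The weight $e^{-D/2}$ favours small values of the $|X_k|$, so $\E_*M\le\E M=r(\delta)^{\ell-1}$.

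\begin{remark}\label{rem:compare}
In Appendix~D of the arXiv text of MML, the expectation $\E|N_pX_2\cdots X_{\ell-1}|$ is evaluated as if it contained $\ell-1$ factors $X_k$, whereas it contains $\ell-2$. That argument therefore yields \eqref{eq:B} only with $r(\delta)^{\ell_\lambda-1}$ in place of $r(\delta)^{\ell_\lambda}$, which doubles the error bound at $\delta=3$. Theorem~\ref{th:disjoint} shows that their statement is nevertheless correct as printed. The gain comes from \eqref{eq:ineq} below, which is quadratic in $t$ near zero, while their estimate $|1-e^{itb}|\le|tb|$ is linear.
\end{remark}

\begin{remark}
Example~\ref{ex:cycle} provides a check. By \citet[Theorem~2.5]{ulr}, $R=1$ whenever $G$ is decomposable. Add a chord to the four-cycle, and delete either the chord alone, or $e$ and then the chord. Comparing the results gives $R=r(\delta+1)^2/(r(\delta)r(\delta+2))$ for the four-cycle. At $\delta=3$ the true error, the bound \eqref{eq:new} and $1-B$ are respectively
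\[
1-\frac{256}{27\pi^2}\approx0.039,\qquad \frac2{3\pi\sqrt{11}}\approx0.064,\qquad \frac9{40\pi}\approx0.072 .
\]
\end{remark}

\section{The ratio in the general case}
\label{sec:general}

For arbitrary graphs, MML consider $b_1=\sum_{l\in F\cup J}\psi_{lq}\psi_{lp}$ and approximate its conditional law by a normal law $N(0,v_D)$. They express the result through the function
\[
g(u)=\frac{(u/2)^{m/2}}{\Gamma(m/2)}\int_0^\infty t^{(m-1)/2}(1+t)^{-1/2}e^{-ut/2}\,dt\quad(u>0),\qquad g(0)=1 .
\]

\begin{theorem}\label{th:general}
Let $G$ be any graph. Suppose that $b_1\sim N(0,v_D)$ conditionally on some function of $\Psi$ that determines $D$ and $v_D$. Then
\[
R=\frac{\E\big(e^{-D/2}g(v_D)\big)}{\E\big(e^{-D/2}\big)}
\qquad\text{and}\qquad
0\le1-R\le\frac{\E_*v_D}{2(m-2)} .
\]
The hypothesis always holds, with $v_D=v$, if we condition on the first $q$ columns of $\Psi$. Moreover, $1-g(u)\sim u/(2(m-2))$ as $u\to0$.
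\end{theorem}

\noindent\textbf{Proof.} This follows from Lemma~\ref{lem:exact} and the identity $1-g(u)=\E\,\phi(u/Y)$; see Section~\ref{app:general}.

\medskip
In particular, $R$ is close to $1$ when $v_D$ is uniformly small, which is the conclusion of Theorem~2 of MML. That theorem also states that $1-g(u)=O(u^{m-1})$. Since $m>2$, the last assertion above shows that this must be replaced by $O(u)$.

\section{Conclusion}

Numbering the non-neighbours of one endpoint first turns the relative error of the closed-form approximation into the positive expectation \eqref{eq:exact}. For disjoint paths, the bound of MML then follows from subadditivity, an algebraic inequality and Chebyshev's covariance inequality. The resulting bound \eqref{eq:new} has no terms for the paths of length two, and it decreases like $1/d$ as such paths are added. Disjointness enters only through Lemma~\ref{lem:path}. An explicit bound for other graphs would follow from any estimate of $\E_*v$.

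\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIALS}\end{center}
\appendix

\section{Proof of Proposition~\ref{prop:akm}}
\label{app:akm}

We have $K_{ij}=\psi_{ii}\psi_{ij}+\sum_{l<i}\psi_{li}\psi_{lj}$ for $i\le j$. The free entries, subject only to $\psi_{ii}>0$, parametrize $P_G$. When they are listed row by row, the Jacobian matrix is triangular with determinant $\prod_i2\psi_{ii}^{\nu_i+1}$. Since $|K|=\prod_i\psi_{ii}^2$ and $\tr K=\sum_{i\le j}\psi_{ij}^2$, the integrand of \eqref{eq:IG} becomes
\[
e^{-D/2}\prod_i2\psi_{ii}^{\delta+\nu_i-1}e^{-\psi_{ii}^2/2}\prod_{(i,j)\in E}e^{-\psi_{ij}^2/2}.
\]
Normalizing each factor of the two products gives the formula. \qed

\section{Proof of Lemma~\ref{lem:exact}}
\label{app:exact}

Deleting $e$ does not change the law of the first $p-2$ rows of $\Psi$, which determine $D$ and $v$. It lowers $\nu_q$ from $1$ to $0$ and makes $\psi_{qp}$ non-free. Proposition~\ref{prop:akm} therefore gives
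\begin{equation}\label{eq:start}
\frac{I_{G^{-e}}}{I_G}=\frac{r(\delta)}2\,\E_*\,e^{-\psi_{qp}^2/2},
\qquad \psi_{qp}=-\frac1{\psi_{qq}}\sum_{l<q}\psi_{lq}\psi_{lp},
\end{equation}
where, in this proof, $\psi_{qq}^2\sim\chi^2_\delta$.

Since $F$ comes first, \eqref{eq:chol} and induction show that $\psi_{lp}=0$ for $l\in F$. The entries $\psi_{lp}$ with $l\in J\cup C$ are free. Thus $D$ depends only on the first $q$ columns, and given these columns $\psi_{qp}$ is centred normal with variance $\sigma^2=(v+\sum_{c\in C}\psi_{cq}^2)/\psi_{qq}^2$. The conditional mean of $e^{-\psi_{qp}^2/2}$ is then
\[
\frac1{\sqrt{1+\sigma^2}}=\frac{\psi_{qq}}{\sqrt Q}\,\Big(1+\frac vQ\Big)^{-1/2},
\qquad Q=\psi_{qq}^2+\sum_{c\in C}\psi_{cq}^2\sim\chi^2_m .
\]
The non-free entries of column $q$ lie above the rows in $C$, so by \eqref{eq:chol} the pair $(D,v)$ does not involve the free entries appearing in $Q$. As in MML, we now use the standard independence of $\psi_{qq}^2/Q$ and $Q$. It lets us factor out the mean of $\psi_{qq}/\sqrt Q$, and shows that this mean is $\E\psi_{qq}/\E\sqrt Q=r(m)/r(\delta)$. Hence the ratio \eqref{eq:start} equals $\frac12r(m)\,\E_*(1+v/Y)^{-1/2}$, which is \eqref{eq:exact}. \qed

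\section{Proof of Lemma~\ref{lem:path}}
\label{app:path}

Among the nodes $1,\dots,q-1$, each has at most one later neighbour. By \eqref{eq:chol} and induction on the rows, the non-free entries of the first $q-1$ columns vanish. So do those of column $p$, as we have just seen. Only column $q$ remains.

Take $\lambda\in\Lambda'$ and call its interior nodes $1,\dots,\ell$. The entry $Z=\psi_{1q}$ is free, and \eqref{eq:chol} reduces to
\[
\psi_{k+1,q}=X_k\,\psi_{kq},\qquad X_k=-\frac{\psi_{k,k+1}}{\psi_{k+1,k+1}}\qquad(1\le k<\ell).
\]
This path therefore contributes $Z^2S$ to $D$. Its only node in $J$ is $\ell$, so it contributes $Z^2M^2$ to $v$. Paths of length two contribute to neither. As $\nu_{k+1}=1$, the variable $X_k$ has density $f_{\delta+1}$. All these variables involve distinct free entries, so they are independent. \qed

\section{Proof of Theorem~\ref{th:disjoint}}
\label{app:main}

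\textbf{Step 1: nodes outside the paths.} The union $H$ of $e$ and the paths in $\Lambda$ is the block of $G$ containing $e$. Hence $H$ is an induced subgraph, and each connected component $A$ of $G-V(H)$ has at most one neighbour in $H$. The Schur complement $K'$ of $K_A$ in $K$ thus differs from $K_{V\setminus A}$ in at most one diagonal entry, by an amount $s$ that depends only on the rows of $K$ in $A$. Passing to $K'\in P_{G-A}$ has Jacobian $1$, and
\[
|K|=|K_A|\,|K'|,\qquad \tr K=\tr K_A+s+\tr K' .
\]
So $I_G=c\,I_{G-A}$, with the same constant $c$ whether or not $e$ is present. (This is a special case of the factorization in \citealp{roverato}.) We may therefore assume that $G=H$ and use Lemma~\ref{lem:path}.

\medskip\noindent
\textbf{Step 2: separating the paths.} The function $\phi$ is increasing and concave with $\phi(0)=0$, hence subadditive. By Lemmas~\ref{lem:exact} and~\ref{lem:path},
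\begin{equation}\label{eq:split}
0\le1-R\le\sum_{\lambda\in\Lambda'}\E_*\,\phi\big(Z_\lambda^2M_\lambda^2/Y\big).
\end{equation}
Fix a path and write $X=(X_1,\dots,X_{\ell-1})$. The weight $e^{-D/2}$ is a product over the paths, so under $\E_*$ the density of $(Z,X)$ is proportional to $e^{-z^2(1+S)/2}\prod_kf_{\delta+1}(x_k)$. It follows that $Z\sqrt{1+S}$ is standard normal and independent of $X$, and that the law of $X$ is its original law reweighted by $w=(1+S)^{-1/2}$. Thus $T=Z\sqrt{(1+S)/Y}$ has density $f_m$ and is independent of $X$ under $\E_*$. Since $S\ge M^2$,
\begin{equation}\label{eq:T}
\frac{Z^2M^2}{Y}=\frac{T^2M^2}{1+S}\le\frac{T^2M^2}{1+M^2}.
\end{equation}

\medskip\noindent
\textbf{Step 3: one path.} For $x\ge0$ and real $t$ we have
\begin{equation}\label{eq:ineq}
\phi\Big(\frac{t^2x^2}{1+x^2}\Big)\le\frac{x}{\sqrt{11}}\cdot\frac{t^2}{\sqrt{1+t^2}} .
\end{equation}
Indeed, with $y=\sqrt{1+x^2(1+t^2)}$, the left side equals
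\[
\frac{x^2t^2}{y\,(y+\sqrt{1+x^2})}\le\frac{x^2t^2}{y(y+1)}
=\frac{x\,t^2}{\sqrt{1+t^2}}\left(\frac{y-1}{y^2(y+1)}\right)^{1/2}.
\]
For $y>1$ the fraction in parentheses has logarithmic derivative $2/(y^2-1)-2/y$. It is therefore largest at $y=(1+\sqrt5)/2$, where it equals $2/(11+5\sqrt5)<1/11$. This proves \eqref{eq:ineq}.

By \eqref{eq:T}, \eqref{eq:ineq} and independence,
\[
\E_*\,\phi(Z^2M^2/Y)\le\frac1{\sqrt{11}}\;\E_*\frac{T^2}{\sqrt{1+T^2}}\;\E_*M .
\]
The first mean on the right follows from \eqref{eq:r} and \eqref{eq:rrec}:
\[
\E_*\big[(1+T^2)^{1/2}-(1+T^2)^{-1/2}\big]=\frac{r(m-1)-r(m+1)}{r(m)}=\frac\pi2\,r(m-1)\,r(m+1).
\]
For the second we use Chebyshev's covariance inequality: if $U$ is integrable and $h$ is bounded and nonincreasing, then $\E[Uh(U)]\le\E U\,\E h(U)$. (Take the mean of $(U-U')(h(U)-h(U'))\le0$, with $U'$ an independent copy of $U$.) With the other variables fixed, $w$ is a nonincreasing function of $|X_k|$. Also $\E|X_k|=2/(\pi\delta\,r(\delta+1))=r(\delta)$. Applying the inequality to $|X_1|,\dots,|X_{\ell-1}|$ in turn gives
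\[
\E_*M=\frac{\E\big(|X_1|\cdots|X_{\ell-1}|\,w\big)}{\E w}\le r(\delta)^{\ell-1}.
\]
Substituting into \eqref{eq:split} proves \eqref{eq:new}.

\medskip\noindent
\textbf{Step 4: comparison with $B$.} By \eqref{eq:r},
\[
1-B=\frac{\delta^2r(\delta)^3}{\delta+2}\;r(m-1)\sum_{\lambda\in\Lambda}r(\delta)^{\ell_\lambda-1}.
\]
Since $\frac\pi2r(m+1)\le\frac\pi2r(\delta+1)=1/(\delta\,r(\delta))$, it suffices to show that $\delta^3r(\delta)^4/(\delta+2)\ge1/\sqrt{11}$. The Cauchy--Schwarz inequality in \eqref{eq:r} gives $r(\delta+1)^2\le r(\delta)\,r(\delta+2)$. By \eqref{eq:rrec}, this says that $\delta^3r(\delta)^4\ge4(\delta+1)/\pi^2$. As $\delta>2$ and $\pi^4<99$,
\[
\frac{\delta^3r(\delta)^4}{\delta+2}\ge\frac4{\pi^2}\cdot\frac{\delta+1}{\delta+2}>\frac3{\pi^2}>\frac1{\sqrt{11}} .
\]
Hence $B\le R\le1$. \qed

\section{Proof of Theorem~\ref{th:general}}
\label{app:general}

The substitution $y=ut$ gives $g(u)=\E(1+u/Y)^{-1/2}=1-\E\,\phi(u/Y)$, so $R=\E_*g(v)$ by Lemma~\ref{lem:exact}. Under the hypothesis of the theorem, integrating out $b_1$ gives
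\[
\E_*\,e^{-b_1^2/(2Y)}=\E_*(1+v_D/Y)^{-1/2}=\E_*g(v_D).
\]
By Section~\ref{app:exact}, the first $q$ columns determine $D$ and $v$, and given these columns $b_1=\sum_{j\in J}\psi_{jq}\psi_{jp}$ is $N(0,v)$. The display thus also holds with $v$ in place of $v_D$, and so $\E_*g(v_D)=\E_*g(v)=R$.

Finally, $0\le\phi(s)\le s/2$ and $\E(1/Y)=1/(m-2)$ give $0\le1-g(u)\le u/(2(m-2))$, and hence the bound on $1-R$. Since $\phi(s)/s\to1/2$ as $s\to0$, dominated convergence gives $1-g(u)\sim u/(2(m-2))$. \qed

\end{document}
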